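# Martingales determine the complexity of strongly monotone variational inequalities in powers of any normed space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an arbitrary finite-dimensional normed space. We determine the oracle complexity of Lipschitz strongly monotone variational inequalities on large $\ell_2$-powers of $X$, up to absolute constants and a polylogarithmic change of the condition number $\gamma$. Let $\rho(N)$ be the least mean square displacement of an $X$-valued martingale whose $N$ steps each have mean square at least one. Then one digit of accuracy costs $N$ oracle calls, where $\rho(N)\approx\gamma$. For smooth strongly convex minimization the equation is $N\rho(N)\approx\gamma$. The lower bounds hold for randomized and parallel methods. The upper bounds are attained by dual extrapolation and by the fast gradient method, with a prox-function built from martingales, whose computational cost is not counted.

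**Keywords:** variational inequality, strong monotonicity, non-Euclidean norms, martingale cotype, lower complexity bounds, optimal methods.

## 1 Introduction

### 1.1 Motivation

Nesterov and Scrimali [16] solve a strongly monotone variational inequality (VI) at a cost of order $\gamma$ operator evaluations per digit of accuracy. The gradient method needs order $\gamma^2$. Their scheme is optimal [13], but it requires a Euclidean norm.

Its predecessors, the prox-method [11] and dual extrapolation [15], work in any norm. So does the fast gradient method [14]. In each case the efficiency estimate depends on an auxiliary strongly convex prox-function, and many norms have no good one. This raises two questions. Is the prox-function a feature of these methods only, or does it measure the difficulty of the problem? And what replaces the optimal Euclidean costs, $\gamma$ for VI and $\sqrt\gamma$ for minimization, in a given norm?

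The published lower bounds known to us concern particular norms or other problem classes. For smooth strongly convex minimization in Euclidean space, see [13, 8]. Guzmán and Nemirovski [9] treat smooth convex functions on $\ell_p$ and Schatten balls, without strong convexity; the corresponding methods are in [12, 1]. Euclidean Lipschitz operators on $\ell_1$ balls are considered in [10]. Accelerated linear rates in general norms are obtained in [4, 6] with the help of a known regularizer, and [6] contains lower bounds for that composite model. Obstructions to acceleration are also known under relative smoothness [7] and on negatively curved manifolds [5].

The closest result for general norms belongs to online learning. Using Pisier's renorming theorem [17], Srebro, Sridharan and Tewari [19] proved that mirror descent has nearly optimal regret. Their adversary may choose a new loss at every step. Ours must commit to one operator, which has to be Lipschitz and strongly monotone in the given norm at all points.

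We answer both questions for every $X$, in the large-scale setting where the unknown consists of many blocks from $X$. Some such setting is needed, since cutting-plane methods are faster in a fixed dimension. For $X=\mathbb R$ it is the usual large-scale Euclidean setting.

Our bounds are uniform in $X$, but they leave a polylogarithmic gap in $\gamma$. If $X$ is fixed and $\gamma\to\infty$, this gap eventually exceeds the effect of the geometry. We do not try to keep the number of blocks small.

### 1.2 Contents

Section 2 states the main theorem and proves its upper bounds. This part combines Pisier's construction with the schemes of [14, 15].

The lower bounds are the main contribution. Section 3 reduces them to the construction of operators adapted to a filtration. It follows the idea of hiding a chain of coordinates at random [20, 3], with permutations of blocks in place of rotations. Section 4 turns any martingale into a hard operator, and Section 5 turns it into a hard function. Section 6 gives consequences, including an application to quasi-variational inequalities.

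### 1.3 Notation

Let $X\neq\{0\}$ have norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Denote by $D$ its Banach–Mazur distance to Euclidean space. We fix a self-adjoint positive definite $B:X\to X^*$ such that $|x|=\langle Bx,x\rangle^{1/2}$ satisfies

$$\|x\|\le |x|\le D\|x\|. \tag{1.1}$$

For a finite probability space $\Omega$, the space $L_2(\Omega;X)$ has norm $(\mathbb E\|x\|^2)^{1/2}$. Its dual is $L_2(\Omega;X^*)$. We use the same symbols for the norms there, and $B$ acts pointwise, so (1.1) remains valid. The *$M$-th power* $E_M$ of $X$ corresponds to the uniform distribution on $\{1,\dots,M\}$.

All martingales $m_0,m_1,\dots$ are $X$-valued and defined on finite probability spaces. Their steps are $d_j=m_j-m_{j-1}$. The usual norms of $\mathbb R^N$ are $\|\cdot\|_p$, the vector of ones is $\mathbf 1$, and $\operatorname{Sign}$ is the subdifferential of the absolute value.

## 2 Solving strongly monotone VI in a normed space

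Let $Q\subseteq E_M$ be closed and convex. Let $g:Q\to E_M^*$ satisfy

$$\langle g(x)-g(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|g(x)-g(y)\|_*\le L\|x-y\| \tag{2.1}$$

with $\mu>0$, and put $\gamma=L/\mu$. The problem is

$$\text{Find } x^*\in Q:\quad \langle g(x^*),y-x^*\rangle\ge0\quad\forall y\in Q. \tag{2.2}$$

For $Q=E_M$, such operators exist exactly when $\gamma\ge D^2$. Indeed, at a point of differentiability the quadratic form $\langle g'(x)h,h\rangle/\mu$ lies between $\|h\|^2$ and $\gamma\|h\|^2$. Conversely, $g=B$ satisfies (2.1) with $\gamma=D^2$.

A method knows $X,M,Q,\mu,L$ and learns $g$ by evaluating it at points of $Q$. It *reaches accuracy $\epsilon$* if, for every admissible $g$ with $\|x^*\|\le1$, its output satisfies $\|\hat x-x^*\|\le\epsilon$ with probability at least $\frac12$.

Let $\mathcal C_1(\gamma,\epsilon)$ be the least number of calls with which accuracy $\epsilon$ can be reached for every $M$ and $Q$. Define $\mathcal C_2(\gamma,\epsilon)$ in the same way for the subclass $g=\nabla f$, where the oracle also returns the value of $f$.

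The geometric quantity that controls both is

$$\rho(N)=\inf\big\{\mathbb E\|m_N\|^2:\ m_0=0,\ \ \mathbb E\|d_j\|^2\ge1,\ j=1,\dots,N\big\}.$$

The function $\rho$ is nondecreasing. Orthogonality of the steps in $|\cdot|$, together with the simple random walk on a line, gives

$$\max\{1,N/D^2\}\le\rho(N)\le N. \tag{2.3}$$

For $\gamma\ge1$ define

$$\nu_1(\gamma)=\max\{N:\rho(N)\le\gamma\},\qquad \nu_2(\gamma)=\max\{N:N\rho(N)\le\gamma\}.$$

For Euclidean $X$ these are $\lfloor\gamma\rfloor$ and $\lfloor\sqrt\gamma\rfloor$.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for every $X$, every $\gamma\ge D^2$, every $\epsilon\in(0,c]$ and $i=1,2$,*

$$\mathcal C_i(\gamma,\epsilon)\ \le\ C\,\nu_i(C\gamma)\ln\tfrac1\epsilon, \tag{2.4}$$

$$\mathcal C_i\big(C\gamma\ln^{k_i}(2\gamma),\,\epsilon\big)\ \ge\ c\,\nu_i(\gamma)\ln\tfrac1\epsilon, \tag{2.5}$$

*where $k_1=4$ and $k_2=7$. The upper bounds are attained by deterministic methods. The lower bounds hold with $Q=E_M$. They also bound the number of rounds of a method making any prescribed number of calls per round, with $M$ depending on that number.*

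We begin with (2.4). Note that a step $d_j$ can be *split* into $k$ steps of mean square $\mathbb E\|d_j\|^2/k$. To do so, draw in advance an independent uniform label in $\{1,\dots,k\}$. At substep $i$, reveal and perform the step on the event that the label equals $i$.

**Lemma 1** *Every martingale with at most $N$ steps and final value $m$ satisfies*

$$\sum_j\mathbb E\|d_j\|^2\le\frac{8N}{\rho(N)}\,\mathbb E\|m-m_0\|^2 .$$

**Proof:**
Subtract $m_0$, and scale so that the numbers $e_j=\mathbb E\|d_j\|^2$ sum to $8N$. Split each step with $e_j\ge4$ into $\lfloor e_j/4\rfloor$ parts. This produces at least $N$ steps of mean square at least $4$.

Keep only the initial value and the values at the ends of the first $N$ such steps. Each step of the resulting martingale has the form $u+d$, where $\mathbb E\|d\|^2\ge4$ and $u$ is a conditional expectation of $u+d$. In $L_2(\Omega;X)$ we therefore have $2\le\|d\|\le2\|u+d\|$. The final value is a conditional expectation of $m$, so $\rho(N)\le\mathbb E\|m\|^2$. $\Box$

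**Lemma 2** *Let $\delta=32/\rho(N)$. On every $E_M$ there is a convex function $\psi$ with $0\le\psi(x)\le\delta N\|x\|^2$ and*

$$\tfrac12\psi(x)+\tfrac12\psi(y)\ \ge\ \psi(z)+\tfrac14\|x-y\|^2-\delta\|z\|^2,\qquad z=\tfrac{x+y}2. \tag{2.6}$$

**Proof:**
It suffices to construct $\psi$ on $X$ and average it over the blocks. For $0\le k\le N$ put

$$\psi_k(x)=\inf\Big\{\delta N\,\mathbb E\|m_k\|^2-\sum_{j=1}^k\mathbb E\|d_j\|^2:\ \mathbb E m_0=x\Big\}.$$

Since $\mathbb E\|m_k-m_0\|^2\le4\mathbb E\|m_k\|^2$, Lemma 1 gives $\psi_k\ge0$. The constant martingale gives $\psi_k(x)\le\delta N\|x\|^2$. A random choice between two martingales shows that $\psi_k$ is convex.

Now choose with equal probabilities between martingales for $x$ and for $y$, and prepend the constant $z$. By Jensen's inequality, the new first step has mean square at least $\frac14\|x-y\|^2$. Hence

$$\psi_{k+1}(z)\le\tfrac12\psi_k(x)+\tfrac12\psi_k(y)-\tfrac14\|x-y\|^2 .$$

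Averaging over $k<N$ proves (2.6) for $\psi=\frac1N\sum_{k<N}\psi_k$. $\Box$

Intersecting $Q$ with a ball containing $x^*$ does not change the solution. So assume that $Q$ lies in the unit ball. If $F$ is affine and $y$ minimizes $F+\psi$ on $Q$, then (2.6) gives

$$(F+\psi)(x)\ge(F+\psi)(y)+\tfrac12\|x-y\|^2-2\delta,\qquad x\in Q. \tag{2.7}$$

Consider the following versions of the methods in [15, 14]. In both, $F_0=0$ and $k=1,\dots,N$.

$$\boxed{\begin{array}{l}\textbf{Method for VI}\\[1mm]
x_k\in\arg\min_Q\,(F_{k-1}+\psi),\\
y_k\in\arg\min_Q\,\big(F_{k-1}+\frac1L\langle g(x_k),\cdot\rangle+\psi\big),\\
F_k=F_{k-1}+\frac1L\langle g(y_k),\cdot-y_k\rangle.\\[1mm]
\textbf{Output: } \hat x=\frac1N\sum_k y_k.\end{array}} \tag{2.8}$$

$$\boxed{\begin{array}{l}\textbf{Method for minimization}\\[1mm]
a_k=k/2,\quad A_k=k(k+1)/4,\quad u_0=z_0\in\arg\min_Q\psi,\\
x_k=(A_{k-1}u_{k-1}+a_kz_{k-1})/A_k,\\
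l_k=f(x_k)+\langle g(x_k),\cdot-x_k\rangle,\quad F_k=F_{k-1}+\frac{a_k}L l_k,\\
z_k\in\arg\min_Q\,(F_k+\psi),\quad u_k=(A_{k-1}u_{k-1}+a_kz_k)/A_k.\\[1mm]
\textbf{Output: } \hat x=u_N.\end{array}} \tag{2.9}$$

**Theorem 2** *Let $Q$ lie in the unit ball. Then $\|\hat x-x^*\|^2$ is at most $160\gamma/\rho(N)$ for method (2.8), and at most $768\gamma/(N\rho(N))$ for method (2.9).*

**Proof:**
Put $\Delta_k=\min_Q(F_k+\psi)$, so that $\Delta_0\ge0$. For method (2.8), two applications of (2.7) give, for all $x\in Q$,

$$\begin{aligned}(F_k+\psi)(x)&\ge(F_{k-1}+\psi)(y_k)+\tfrac12\|x-y_k\|^2-2\delta-\|y_k-x_k\|\,\|x-y_k\|\\&\ge\Delta_{k-1}-4\delta .\end{aligned}$$

Therefore $\frac1\gamma\sum_k\|y_k-x^*\|^2\le-F_N(x^*)\le5\delta N$. The first estimate follows by convexity.

For method (2.9), we claim that $\Delta_k\ge\frac{A_k}Lf(u_k)-2\delta k$. Assume this for $k-1$. Using (2.7), $f\ge l_k$ and $A_k\ge a_k^2$, we get

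$$\begin{aligned}\Delta_k+2\delta k&\ge\tfrac{A_k}Ll_k(u_k)+\tfrac12\|z_k-z_{k-1}\|^2\\&\ge\tfrac{A_k}L\big[l_k(u_k)+\tfrac L2\|u_k-x_k\|^2\big]\ \ge\ \tfrac{A_k}Lf(u_k).\end{aligned}$$

Also $\Delta_N\le\frac{A_N}Lf(x^*)+\delta N$. Thus $\frac\mu2\|u_N-x^*\|^2\le f(u_N)-f(x^*)\le12L\delta/N$. $\Box$

With $N=\nu_1(640\gamma)+1$ or $N=\nu_2(3072\gamma)+1$, respectively, the methods halve the radius of a ball containing $x^*$. Translating, rescaling and restarting proves (2.4).

## 3 Adapted operators

Let $\Omega$ be a finite space with positive rational probabilities. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration in which $\mathcal F_n$ contains all subsets of $\Omega$. Put $H=L_2(\Omega;X)$.

Let $P_t$ be the conditional expectation given $\mathcal F_t$, and let $H_t$ and $H_t^*$ be its ranges in $H$ and $H^*$. We call $g:H\to H^*$ *adapted* if

$$g(H_{t-1})\subseteq H_t^*,\qquad t=1,\dots,n .$$

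**Lemma 3** *Let $g$ be adapted and satisfy (2.1) with $L/\mu\ge D^2$. Let $g(z^*)=0$. Suppose that some $v\in H^*$ has*

$$P_{n-1}v=0,\qquad \langle v,z^*\rangle>2\epsilon\|v\|_*\|z^*\| .$$

*Then for every $q$ there is an $M$ such that $n-1$ rounds of $q$ calls cannot reach accuracy $\epsilon$ on $Q=E_M$ at condition number $9L/\mu$. If $g$ is a gradient, this holds within the class of gradients.*

**Proof:**
Rescale so that $\|z^*\|=\|v\|_*=1$. Take $M$ such that all $M\mathbb P(\omega)$ are integers. Choose $\pi:\{1,\dots,M\}\to\Omega$ uniformly among the maps taking each value $\omega$ exactly $M\mathbb P(\omega)$ times.

Put $Jz=z\circ\pi$, and let $(\Pi x)(\omega)$ be the mean of $x$ over $\pi^{-1}(\omega)$. Then $J$ is an isometry, $\Pi$ is a contraction, they are mutually adjoint, and $\Pi J=I$.

*Truncations.* Let $G=g-\mu B$ and $G_t(z)=P_tG(P_tz)$. For $1\le t\le n$ define

$$g_t(x)=\mu Bx+JG_t(\Pi x)=JP_t\,g(P_t\Pi x)+\mu B(x-JP_t\Pi x).$$

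The map $JP_t\Pi$ is an orthogonal projection for $|\cdot|$. By (1.1), $g_t$ satisfies (2.1) with constants $\mu/2$ and $L+\mu D^2\le2L$. So does $g_0=\mu B$.

Since $G$ is adapted, $G_{t+1}=G_t$ on $H_{t-1}$. Consequently,

$$G_{t+1}(z)-G_t(z)=O(r_t(z)),\qquad r_t(z)=|z-P_{t-1}z|. \tag{3.1}$$

In this proof, the constants in $O(\cdot)$ are independent of $M$ and of the parameter $\eta$ introduced next.

*Gluing.* Fix a small $\eta>0$. Choose smooth functions $\chi,\chi_0:[0,\infty)\to[0,1]$ as follows:

- $\chi$ is nondecreasing, vanishes on some $[0,u_0]$ with $u_0>0$, and equals one on $[\epsilon^2,\infty)$;
- $\chi_0$ equals one on $[0,4D^2]$ and vanishes on some $[R^2,\infty)$;
- $u|\chi'(u)|+u^2|\chi''(u)|\le\eta$, and likewise for $\chi_0$.

Functions varying slowly in $\ln u$ have these properties. Fix also a smooth $\vartheta$ with $0\le\vartheta(u)\le u$, equal to $0$ for $u\le1$ and to $u$ for $u\ge2$. With $\zeta^2=u_0/(2n)$, put

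$$q_t(z)=\zeta^2\sum_{j=t}^n\vartheta\big(|P_jz-P_{j-1}z|^2/\zeta^2\big),\qquad w_t=\chi(q_t).$$

We have $r_t^2-u_0\le q_t\le r_t^2$, $\nabla q_t=O(r_t)$ and $\nabla^2q_t=O(1)$. The derivatives of $w_t$ vanish unless $q_t\ge u_0$, and in that case $q_t\ge r_t^2/2$. Hence

$$1\ge w_1\ge\dots\ge w_n\ge0,\qquad\nabla w_t=O(\eta/r_t),\qquad\nabla^2w_t=O(\eta/r_t^2). \tag{3.2}$$

Define

$$\tilde G=G_1+\sum_{t=1}^{n-1}w_t\,(G_{t+1}-G_t),\qquad g_\pi(x)=\mu Bx+\chi_0(|x|^2)\,J\tilde G(\Pi x).$$

Use (3.1), (3.2) and the linear growth of $\tilde G$. They show that, almost everywhere, $g_\pi'$ differs by $O(\eta)$ from a convex combination of $g_0',\dots,g_n'$. Since $g_\pi$ is locally Lipschitz, for small $\eta$ it satisfies (2.1) with constants $\mu/3$ and $3L$.

If $G=\nabla F$, form $\tilde F$ in the same way from $F_t=F\circ P_t$. Let $g_\pi$ be the gradient of $\frac\mu2|x|^2+\chi_0(|x|^2)\tilde F(\Pi x)$. The difference $F_{t+1}-F_t$ vanishes on $H_{t-1}$ together with its gradient, so it is $O(r_t^2)$. The function $\tilde F$ grows at most quadratically. Thus the same conclusion holds.

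In both cases $|z^*-P_{n-1}z^*|>2\epsilon$, so all the cutoffs equal one near $x^*=Jz^*$. Therefore $g_\pi(x^*)=0$ and $\|x^*\|=1$.

*Information.* Let $\mathcal G_t$ record, for every $i$, the atom of $\mathcal F_t$ containing $\pi(i)$. Let $g_\pi^{(t)}$ be obtained from $g_\pi$ by replacing $\Pi$ with $P_t\Pi$ and $J$ with $JP_t$. This operator is determined by $\mathcal G_t$. It coincides with $g_\pi$ near every $x$ satisfying

$$|x|>R\quad\text{or}\quad r_t(\Pi x)<\zeta. \tag{3.3}$$

The same is true of the potentials.

Fix the random seed of the method, and answer round $t$ by $g_\pi^{(t)}$. Each query $x$ of round $t$ is then determined by $\mathcal G_{t-1}$. So is the output, which we treat as a query of round $n$.

Given $\mathcal G_{t-1}$, the value $(\Pi x)(\omega)$ is the mean of a sample of size $M\mathbb P(\omega)$, drawn without replacement from a population with mean $(P_{t-1}\Pi x)(\omega)$. Thus

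$$\mathbb E\big[r_t(\Pi x)^2\mid\mathcal G_{t-1}\big]=O(|x|^2/M).$$

For large $M$, with probability at least $\frac34$, all queries satisfy (3.3). On this event the run is also the run on $g_\pi$.

If the output has $|\hat x|>R$, then $\|\hat x-x^*\|>1>\epsilon$. Otherwise $\langle v,\Pi\hat x\rangle<\zeta\le\epsilon$, and

$$\|\hat x-x^*\|\ge\langle v,z^*-\Pi\hat x\rangle>\epsilon .$$

Averaging over the seed gives a fixed $\pi$ on which the method fails with probability at least $\frac34$. $\Box$

We now fix the martingale used in the rest of the proof. Let $N\ge2$, and put

$$\rho=\rho(N-1),\qquad \lambda=\ln(N+7)>2 .$$

Scaling a nearly extremal martingale, we get $m_0=0$, $\|m_{N-1}\|<\frac12$ and $\|d_j\|>1/(4\sqrt\rho)$ for $j<N$. Here and below these are $L_2$ norms.

We may take $\Omega$ to be the set of atoms of the last $\sigma$-algebra. We may also assume that its probabilities are rational: perturb them slightly, recompute the conditional expectations of $m_{N-1}$, and subtract the new initial value. Finally, append an independent step $d_N=\pm u$, where $u\in X$ and $\|u\|=\frac12$. Then $\|m_j\|\le1$ for all $j\le N$.

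For $j<N$, take an $\mathcal F_j$-measurable norming functional of $d_j$, subtract its conditional expectation given $\mathcal F_{j-1}$, and divide by $\|d_j\|$. For $j=N$, multiply twice a norming functional of $u$ by the last sign. We obtain $v_j\in H_j^*$ with

$$P_{j-1}v_j=0,\qquad\langle v_j,d_j\rangle=1,\qquad\|v_j\|_*\le8\sqrt\rho,\qquad\|v_N\|_*=2 .$$

Define $V:H\to\mathbb R^N$ and $U:\mathbb R^N\to H$ by

$$Vz=(\langle v_j,z\rangle)_{j=1}^N,\qquad Ub=\sum_{j=1}^N b_jm_j .$$

Then

$$Vm_N=\mathbf 1,\qquad\|Vz\|_\infty\le8\sqrt\rho\,\|z\|,\qquad\|Ub\|\le\|b\|_1. \tag{3.4}$$

If $z\in H_{t-1}$, then $(Vz)_j=0$ for $j\ge t$.

The next lemma supplies the factor $\ln\frac1\epsilon$.

**Lemma 4** *Let $g:H\to H^*$ be adapted and $L$-Lipschitz, with $L/\mu\ge D^2$. Assume that:*

*(i) $\langle g(z+h)-g(z),h\rangle\ge\mu\|h\|^2+\langle v_1,h\rangle^2+\langle v_N,h\rangle^2$ for all $z,h$;*

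*(ii) for some $\kappa$ with $|\kappa|\le10^6$, we have $g(z)+\kappa v_1\in H_0^*$ for all $z\in H_0$;*

*(iii) the zero $z^*$ of $g$ satisfies $\|z^*\|\le40$ and $\langle v_N,z^*\rangle\ge\frac12$.*

*Then, for an absolute constant $c>0$ and all $\epsilon\le c$, reaching accuracy $\epsilon$ at condition number $18L/\mu$ takes at least $cN\ln\frac1\epsilon$ rounds, in the sense of Lemma 3. If $g$ is a gradient, this holds within the class of gradients.*

**Proof:**
Take $K$ disjoint copies of $\Omega$, and reveal their filtrations one after another. This is a filtration of length $KN$. Up to a common normalization, its $L_2$ space consists of the vectors $x=(x^1,\dots,x^K)\in H^K$ with $\|x\|^2=\sum_k\|x^k\|^2$.

Fix a smooth function $\varphi$ supported in $[-\frac14,\frac14]$, with $\varphi(0)=1$. For small $\theta>0$ put $\xi^k=\theta^{-k}x^k$ and

$$W(x)=\kappa\sum_{k=2}^K\theta^{2k-1}\varphi\big(\langle v_N,\xi^{k-1}\rangle\big)\sin\big(\theta\langle v_1,\xi^k\rangle\big),$$

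$$\hat g(x)=\big(\theta^kg(\xi^k)\big)_{k=1}^K+\nabla W(x).$$

The $k$-th term of $W$ is a function of $\langle v_N,x^{k-1}\rangle$ and $\langle v_1,x^k\rangle$. All its second derivatives in these two variables are bounded by an absolute constant times $\theta$. So we can fix an absolute $\theta<1/400$ for which

$$|\langle\nabla^2W(x)h,h\rangle|\le\sum_k\big[\langle v_1,h^k\rangle^2+\langle v_N,h^k\rangle^2\big]\overset{(i)}{\le}L\|h\|^2 .$$

By (i), $\hat g$ satisfies (2.1) with constants $\mu$ and $2L$.

To check that $\hat g$ is adapted, let $x^k\in H_{j-1}$ with $1\le j\le N$, and let $x^l\in H_0$ for $l>k$. The terms of $W$ with index greater than $k$ have vanishing sine. Hence the $k$-th component of $\nabla W$ is a multiple of $v_1$, and $\hat g^k(x)\in H_j^*$. For $l>k$ we have $\langle v_N,\xi^{l-1}\rangle=0$, so

$$\hat g^l(x)=\theta^l\big(g(\xi^l)+\kappa v_1\big)\in H_0^* .$$

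By (iii), $W$ vanishes near $x^*=(\theta^kz^*)_k$. This point is therefore the zero of $\hat g$, and $\|x^*\|\le50\theta$. Let $v$ be $v_N$ acting on the last copy. Then

$$\langle v,x^*\rangle\ge\tfrac12\theta^K>2\theta^K\|v\|_*\|x^*\| .$$

For $\epsilon\le\theta$, apply Lemma 3 with $K=\lfloor\ln\epsilon/\ln\theta\rfloor$. $\Box$

## 4 A hard operator

By (3.4), it is enough to work with the norms $\ell_1$ and $\ell_\infty$ on $\mathbb R^N$. We need a map that is strongly monotone in $\ell_1$ and whose inverse ignores a constant tail of its argument.

**Lemma 5** *There is a map $A(b)=A_1(b)\times\dots\times A_N(b)$ on $\mathbb R^N$, equal to a continuous strongly monotone map plus the subdifferential of a finite convex function, with the following properties. For $y\in A(b)$ and $y'\in A(b')$:*

*(a) $\langle y-y',b-b'\rangle\ge\|b-b'\|_1^2/(55\lambda^2)$;*

*(b) $\langle y,b\rangle\ge\frac1{11}\|b\|_1^2$ and $\|y\|_\infty\le3\|b\|_1$;*

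*(c) if $t\ge1$ and $b_j=0$ for all $j>t$, then $A_t(b)\subseteq A_j(b)$ for all $j>t$.*

**Proof:**
Put $n=N+7$, $\beta=1-1/\lambda$ and $r=2/(1+\beta)$. Then $\beta>\frac12$, $N^{1-\beta}\le e$ and $r-1\ge1/(2\lambda)$. Denote

$$u_j=|b_j|^r,\qquad s_j=\sum_{i\ge j}u_i,\qquad\phi_j=|b_j|^{r-1}\operatorname{sign}b_j,\qquad\ell(b)=\sum_i\tfrac in|b_i| .$$

Define

$$S_j(b)=\big(\tfrac12s_j^\beta+n^{-2}s_1^\beta\big)\phi_j,$$

$$A_j(b)=\sum_{i<j}b_i+\tfrac12b_j+S_j(b)+\tfrac jn\,\ell(b)\operatorname{Sign}b_j .$$

The linear part has quadratic form $\frac12(\sum_ib_i)^2\ge0$. The last part is the subdifferential of $\frac12\ell^2$. So for (a) it suffices to treat $S$.

Assume that no coordinate of $b$ vanishes. For a direction $h$ put $k_j=\sum_{i\ge j}\phi_ih_i$, with $k_{N+1}=0$. Differentiation gives

$$\langle S'(b)h,h\rangle=(r-1)\sum_jw_jh_j^2+\frac{\beta r}2\sum_js_j^{\beta-1}k_j(k_j-k_{j+1})+\frac{\beta r}{n^2}s_1^{\beta-1}k_1^2,$$

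where $w_j=(\frac12s_j^\beta+n^{-2}s_1^\beta)u_j^{-\beta}$.

We have $k_j(k_j-k_{j+1})\ge\frac12(k_j^2-k_{j+1}^2)$, and the numbers $s_j^{\beta-1}$ increase with $j$. Summation by parts shows that the second sum is nonnegative.

Put $a=n^{-2/\beta}s_1$. By Hölder's inequality and comparison with $\int_0^{s_1}\frac{ds}{s+a}$,

$$\sum_j\frac1{w_j}\le2\sum_j\Big(\frac{u_j}{s_j+a}\Big)^\beta\le2N^{1-\beta}\ln^\beta\big(1+n^{2/\beta}\big)\le10e\lambda .$$

The Cauchy–Schwarz inequality now gives

$$\langle S'(b)h,h\rangle\ge\frac{\|h\|_1^2}{20e\lambda^2}\ge\frac{\|h\|_1^2}{55\lambda^2}.$$

A segment whose endpoints have no zero coordinates meets the coordinate hyperplanes in finitely many points. Integration along such segments, followed by continuity, proves (a).

For (b), note that $s_1^{1+\beta}=\|b\|_r^2\ge\|b\|_1^2/e$. Therefore

$$\langle y,b\rangle\ge\tfrac12\sum_js_j^\beta u_j\ge\tfrac12\int_0^{s_1}s^\beta ds\ge\tfrac1{4e}\|b\|_1^2 .$$

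The second inequality in (b) follows from $s_1^\beta|\phi_j|\le\|b\|_r\le\|b\|_1$ and $\ell(b)\le\|b\|_1$.

In (c) we have $s_t^\beta\phi_t=b_t$. So every point of $A_t(b)$ is within

$$n^{-2}\|b\|_1+\tfrac tn\ell(b)\le\tfrac{t+1}n\ell(b)$$

of $\sum_ib_i$. For $j>t$, the set $A_j(b)$ is the interval with center $\sum_ib_i$ and radius $\frac jn\ell(b)$. $\Box$

For a positive semidefinite matrix $Z$, the map $Z+A$ is maximal monotone and strongly monotone. Hence $y\in Zb+A(b)$ has a unique solution $b$. Moreover,

$$\big(\,y_j=y_t\ \text{ and }\ Z_{ji}=Z_{ti}\ \text{ for all } i\le t\le j\,\big)\quad\Longrightarrow\quad b_j=0\ \text{ for } j>t. \tag{4.1}$$

To see this, solve the first $t$ inclusions with the other unknowns set to zero. The remaining inclusions then hold by (c).

We use $A$ twice. Given $z\in H$, put $a=Vz$ and define $p,b\in\mathbb R^N$ by

$$a-\mathbf 1\in A(p),\qquad U^*B(z-Ub)\in A(b).$$

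The hard operator is

$$g(z)=11000\,V^*p+B(z-Ub)+a_1v_1+a_Nv_N. \tag{4.2}$$

Its first term pushes the solution to the end of the martingale. Its second term provides strong monotonicity without disclosing later steps.

**Theorem 3** *Operator (4.2) satisfies the assumptions of Lemma 4 with $L/\mu\le C\lambda^4(\rho+D^2)$, where $C$ is absolute.*

**Proof:**
Put $w=z-Ub$ and $y=U^*Bw\in A(b)$. Let $\Delta$ denote the difference of values at two points. By (a), (1.1) and (3.4),

$$\langle B\Delta w,\Delta z\rangle=|\Delta w|^2+\langle\Delta y,\Delta b\rangle\ge|\Delta w|^2+\frac{\|\Delta b\|_1^2}{55\lambda^2}\ge\frac{\|\Delta z\|^2}{110\lambda^2}. \tag{4.3}$$

The term $V^*p$ is monotone by (a). This proves (i) with $\mu=1/(110\lambda^2)$.

Inequality (4.3) also gives $|\Delta w|\le|\Delta z|$, so $\|B\Delta w\|_*\le D^2\|\Delta z\|$. By (a), $\|\Delta p\|_1\le55\lambda^2\|\Delta a\|_\infty$. In view of (3.4), we can take $L=O(\lambda^2\rho+D^2)$.

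Let $z\in H_{t-1}$. Then $a_j=0$ for $j\ge t$, and (4.1) with $Z=0$ shows that $p_j=0$ for $j>t$. The numbers $\langle Bz,m_j\rangle$ are constant for $j\ge t$. The matrix $Z=U^*BU$ has $Z_{ji}=|m_i|^2$ for $i\le j$. So (4.1) also gives $b_j=0$ for $j>t$. Since $a_N=0$, we conclude that $g(z)\in H_t^*$.

If $z\in H_0$, then $a=0$ and $b=0$. In this case $p=(p_1,0,\dots,0)$ does not depend on $z$, and $|p_1|\le11$ by (b). This proves (ii).

Finally, at the zero $z^*$ we have

$$\begin{aligned}0&=\langle g(z^*),z^*-m_N\rangle\\&=11000\langle p,a-\mathbf 1\rangle+|w|^2+\langle y,b\rangle-y_N+a_1(a_1-1)+a_N(a_N-1)\\&\overset{(b)}{\ge}1000\|p\|_1^2+|w|^2+\tfrac1{11}\|b\|_1^2-3\|b\|_1-\tfrac12 .\end{aligned}$$

Hence $\|b\|_1\le34$ and $1000\|p\|_1^2+|w|^2\le26$. It follows that $\|z^*\|\le|w|+\|b\|_1\le40$ and $|a_N-1|\le3\|p\|_1<\frac12$. This is (iii). $\Box$

Take $N=\nu_1(\gamma)+1$ with $\gamma\ge D^2$. Then $\rho\le\gamma$, and $N\le\gamma^2+1$ by (2.3). Theorem 3 and Lemma 4 prove (2.5) for $i=1$.

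## 5 A hard function

The map $A$ is not a subdifferential, so minimization needs another construction. Its first ingredient is a function that is strongly convex in $\ell_\infty$ and discloses one coordinate at a time. In this section all constants in $O(\cdot)$ are absolute.

**Lemma 6** *There is a convex function $\Phi\ge0$ on $\mathbb R^N$, with $\Phi(\mathbf 1)=0$ and $\nabla\Phi(0)=(-6,0,\dots,0)$, such that:*

*(a) $\langle\nabla\Phi(a+h)-\nabla\Phi(a),h\rangle\ge h_1^2+h_N^2+\lambda^{-1}\|h\|_\infty^2$;*

*(b) $\nabla\Phi$ is $O(N\lambda^2)$-Lipschitz from $\ell_\infty$ to $\ell_1$;*

*(c) if $a_k=0$ for all $k\ge t$, then $\partial_k\Phi(a)=0$ for all $k>t$.*

**Proof:**
*A norm that prefers early coordinates.* Let $1\le l<N$ and $r=\lambda/(\lambda-1)$. For $x=(x_0,\dots,x_l)$ put $\xi_k=(1+1/l)^{l+1-k}x_k$, and define a norm $s$ by

$$\tfrac12s(x)^2=\max_y\big\{\langle y,\xi\rangle-\tfrac12\|y\|_1^2-\tfrac1{2l}\|y\|_r^2\big\}.$$

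It is invariant under changes of signs, and $\|x\|_\infty\le s(x)\le4\|x\|_\infty$.

For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$ [2]. Since $(l+1)^{1/\lambda}\le e$, the gradient of $s^2$ is $O(l\lambda)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

The optimality conditions for $y$ show that $|\xi_k|\le(1+1/l)\|y\|_1$ for all $k$, and that $|\xi_k|>\|y\|_1$ whenever $y_k\ne0$. Therefore

$$k<k',\quad|x_{k'}|\le|x_k|\quad\Longrightarrow\quad\partial_{k'}s^2(x)=0. \tag{5.1}$$

*A link between two coordinates.* For $i<j$ and $l=j-i$ put

$$\sigma(a)=s\big((-a_i)_+,\,a_{i+1}-a_i,\,\dots,\,a_j-a_i\big),$$

$$\Phi_{ij}=\sigma^2+(\sigma+a_j-a_i)^2+(\sigma-a_i-a_j)_+^2 .$$

The function $\sigma$ is convex, and $\sigma\ge\max\{(-a_i)_+,|a_j-a_i|\}$. So each of the three terms has the form $\varphi^2$, where $\varphi=(\sigma+\alpha)_+\le4\sigma$ and $\alpha$ is a linear form of $\ell_1$ norm at most $2$. In particular, $\Phi_{ij}$ is convex and vanishes wherever $\sigma$ does.

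Since $\partial_0s^2=0$ at $x_0=0$, the gradient of $\sigma^2$ is also $O(l\lambda)$-Lipschitz. If $\sigma(a)>0$, then

$$\sigma(a+h)\le\frac{\sigma(a+h)^2+\sigma(a)^2}{2\sigma(a)}\le\sigma(a)+\langle\nabla\sigma(a),h\rangle+\frac{O(l\lambda)}{\sigma(a)}\|h\|_\infty^2 .$$

Use this together with $(u+u')_+^2\le u_+^2+2u_+u'+u'^2$ and $\varphi\le4\sigma$. We obtain

$$\varphi(a+h)^2\le\varphi(a)^2+2\varphi(a)\langle\nabla\sigma(a)+\alpha,h\rangle+O(l\lambda)\|h\|_\infty^2 .$$

If $\sigma(a)=0$, then simply $\varphi(a+h)^2\le100\|h\|_\infty^2$. Hence $\Phi_{ij}$ has an $O(l\lambda)$-Lipschitz gradient.

For a nonnegative convex $\varphi$, the subgradient inequality gives $\langle\Delta\nabla\varphi^2,\Delta a\rangle\ge2(\Delta\varphi)^2$. Applying this to the first two terms, with $h=\Delta a$, we get

$$\langle\Delta\nabla\Phi_{ij},h\rangle\ge2(\Delta\sigma)^2+2(\Delta\sigma+h_j-h_i)^2\ge(h_j-h_i)^2. \tag{5.2}$$

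Each link has property (c). This is clear if $j\le t$ or $\sigma(a)=0$, and the latter holds when $i\ge t$. In the remaining case $i<t<j$, relation (5.1) gives $\partial_k\sigma=0$ for $k>t$. Since $a_j=0$ and $\sigma\ge|a_i|$, the explicit dependence on $a_j$ contributes

$$2(\sigma-a_i)-2(\sigma-a_i)_+=0 .$$

*A tree of links.* Join each $j\ge2$ to $i=j-2^k$, where $2^k$ is the largest power of two dividing $j-1$. This gives a tree with root $1$ and depth at most $\log_2N$. Edges of equal length span disjoint intervals, so the total length of the edges is $O(N\lambda)$. Put

$$\Phi=3\Big[(a_1-1)^2+\Phi_{1N}+\sum_{\text{edges }(i,j)}\Phi_{ij}\Big].$$

Properties (b) and (c) follow from those of the links. Property (a) follows from (5.2) and the inequalities

$$h_1^2+h_N^2\le3\big[h_1^2+(h_N-h_1)^2\big],\qquad\|h\|_\infty^2\le2\lambda\Big[h_1^2+\sum_{\text{edges}}(h_j-h_i)^2\Big].\qquad\Box$$

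To get strong convexity in $H$ from (3.4), we must control the $\ell_1$ norm of the coefficients $b$. We do this with a nonconvex function whose negative curvature can be absorbed by $\Phi$. Let

$$\mathcal T=\{\tau:\ 1\ge\tau_1\ge\dots\ge\tau_N\ge0\}.$$

For any $\tau\in\mathbb R^N$ put $b_j(\tau)=\tau_j-\tau_{j+1}$, with $\tau_{N+1}=0$. Then $Ub(\tau)=\sum_j\tau_jd_j$. On $\mathcal T$ define

$$\Psi(\tau)=\sum_{j=1}^N\big(\tau_{j+1}+\tfrac1N\big)\,\phi(b_j(\tau))+\frac{2\lambda}N\sum_{j=1}^N\tau_j,\qquad\phi(u)=\int_0^u\ln(1+N^2s)\,ds .$$

**Lemma 7** *We have $\Psi\ge0$ and $\Psi(\mathbf 1)\le3\lambda$. Replacing $\tau_t,\dots,\tau_N$ by zeros does not increase $\Psi$. Moreover, for $\tau\in\mathcal T$ and $k\in\mathbb R^N$,*

$$\langle\nabla^2\Psi(\tau)k,k\rangle\ge\frac{\|b(k)\|_1^2}{12\lambda}-50\lambda^3\|k\|_\infty^2. \tag{5.3}$$

**Proof:**
On $[0,1]$ we have $0\le\phi'\le2\lambda$, which gives the first claim. Under truncation, only the term with $j=t-1$ can increase, and by at most $2\lambda\tau_t/N$. The linear part decreases by at least this amount.

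Write $b=b(\tau)$ and $e=b(k)$. The left side of (5.3) equals

$$\sum_jw_je_j^2+2\sum_j\phi'(b_j)\,e_jk_{j+1},\qquad w_j=\frac{\tau_{j+1}+1/N}{b_j+N^{-2}} .$$

Put $u_j=b_j/(\tau_{j+1}+1/N)$. The sum $\sum_j\ln(1+u_j)$ telescopes and is at most $\lambda$. So at most $2\lambda$ indices have $u_j>1$. Over the other indices, $\sum1/w_j\le2\lambda+1\le3\lambda$. Consequently,

$$\|e\|_1\le\Big(3\lambda\sum_jw_je_j^2\Big)^{1/2}+4\lambda\|k\|_\infty,$$

and therefore

$$\sum_jw_je_j^2\ge\frac{\|e\|_1^2}{6\lambda}-2\lambda^3\|k\|_\infty^2 .$$

The mixed term is at most $4\lambda\|e\|_1\|k\|_\infty\le\frac1{12\lambda}\|e\|_1^2+48\lambda^3\|k\|_\infty^2$ in absolute value. $\Box$

The hard function is

$$f(z)=\min_{\tau\in\mathcal T}F(z,\tau),\qquad F(z,\tau)=\Phi(Vz)+|z-Ub(\tau)|^2+\|Vz-\tau\|_2^2+\frac{\Psi(\tau)}{100\lambda^4}. \tag{5.4}$$

**Theorem 4** *The gradient of function (5.4) satisfies the assumptions of Lemma 4 with $L/\mu\le C\lambda^7(N\rho+D^2)$, where $C$ is absolute.*

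**Proof:**
Let $(\xi,k)$ be the difference of two points of $H\times\mathcal T$, and put $h=V\xi$. The negative term in (5.3) contributes at most

$$\frac{\|k\|_\infty^2}{2\lambda}\le\frac{\|h\|_\infty^2+\|h-k\|_2^2}\lambda$$

in absolute value. This is covered by Lemma 6(a) and the third term of $F$. Hence

$$\begin{aligned}\langle\Delta\nabla F,(\xi,k)\rangle&\ge h_1^2+h_N^2+2|\xi-Ub(k)|^2+\frac{\|b(k)\|_1^2}{1200\lambda^5}\\&\overset{(3.4)}{\ge}h_1^2+h_N^2+\frac{\|\xi\|^2}{2400\lambda^5}.\end{aligned} \tag{5.5}$$

Thus $F$ is jointly convex, and $f$ is convex.

By Lemma 6(b) and (3.4), every $F(\cdot,\tau)$ has an $L$-Lipschitz gradient with $L=O(N\lambda^2\rho+D^2)$. At each point, one of these functions touches the convex function $f$ from above. So $\nabla f$ exists and is $L$-Lipschitz. For any minimizer $\tau$ in (5.4),

$$\nabla f(z)=V^*\nabla\Phi(Vz)+2B(z-Ub(\tau))+2V^*(Vz-\tau). \tag{5.6}$$

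At two such minimizers, the optimality conditions give $\langle\Delta\nabla_\tau F,k\rangle\le0$. Therefore (5.5) implies (i) with $\mu=1/(2400\lambda^5)$.

Let $z\in H_{t-1}$. Replacing $\tau_t,\dots,\tau_N$ by zeros increases none of the terms of $F$. For the second term this follows from orthogonality of the steps, for the third from $(Vz)_j=0$ for $j\ge t$, and for the last from Lemma 7. So we can use a truncated $\tau$ in (5.6), and Lemma 6(c) gives $\nabla f(z)\in H_t^*$. For $t=1$ we get $\nabla f(z)=2Bz-6v_1$, which is (ii).

Finally, $f(z^*)\le F(m_N,\mathbf 1)\le\frac18$, and all terms of $F$ are nonnegative. By Lemma 6(a), $\Phi(a)\ge\frac12(a_N-1)^2$. Hence $\langle v_N,z^*\rangle\ge\frac12$. Also $\|z^*\|\le|z^*-Ub(\tau)|+\|b(\tau)\|_1\le2$. This is (iii). $\Box$

Take $N=\nu_2(\gamma)+1$ with $\gamma\ge D^2$. Then $N\le N\rho\le2\gamma$. Theorem 4 and Lemma 4 prove (2.5) for $i=2$. This completes the proof of Theorem 1.

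## 6 Consequences

Theorem 1 shows that any fast method forces the existence of a prox-function.

**Corollary 1** *Let $\gamma\ge D^2$, and let $c,C$ be the constants of Theorem 1. Suppose that $\mathcal C_1(C\gamma\ln^4(2\gamma),c)\le k$. Then $X$ admits a convex function $\psi$ that satisfies (2.6) with $\delta\le32/\gamma$, and*

$$0\le\psi(x)\le C'\,\frac k\gamma\,\|x\|^2$$

*with an absolute constant $C'$.*

**Proof:**
The number $N=\nu_1(\gamma)+1$ is $O(k)$ by (2.5), and $\rho(N)>\gamma$. Apply Lemma 2. $\Box$

For a particular norm, the complexity question is reduced to a martingale inequality.

**Corollary 2** *Let $2\le p\le\infty$. Let $X$ be $\ell_p^n$ or the space of $n\times n$ matrices with the Schatten $p$-norm. Then $D^2=n^{1-2/p}$ and, up to factors depending only on $p$,*

$$\nu_1(\gamma)\asymp\min\{\gamma^{p/2},\,D^2\gamma\},\qquad\nu_2(\gamma)\asymp\min\{\gamma^{p/(p+2)},\,D\sqrt\gamma\},\qquad\gamma\ge D^2 .$$

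*For $p=\infty$ the first entries of the minima are omitted.*

**Proof:**
Use independent signs on the coordinate vectors, or on the diagonal matrix units. This gives $\rho(N)\le N^{2/p}$ for $N\le n$. Splitting the steps and rescaling gives $\rho(N)\le\lceil N/n\rceil n^{2/p}$ for larger $N$. By (2.3), $D^2\ge n^{1-2/p}$, and the standard Euclidean norm gives equality.

For $p<\infty$, these spaces are $p$-uniformly convex with constants independent of $n$ [2]. Pisier's inequality [17, 18] then states that

$$\mathbb E\Big(\sum_j\|d_j\|^p\Big)^{2/p}\le C_p\,\mathbb E\|m_N\|^2 .$$

By Hölder's inequality, $\rho(N)\ge N^{2/p}/C_p$. Together with (2.3), this gives $\rho(N)\asymp\max\{N^{2/p},N/D^2\}$, also for $p=\infty$. $\Box$

For every $X$ and $\gamma\ge D^2$, inequality (2.3) gives $\nu_1(\gamma)\le\gamma^2$ and $\nu_2(\gamma)\le\gamma$. These are the costs of the unaccelerated Euclidean gradient methods. At $\gamma=D^2$, the first is attained in order for $p\ge4$, and the second for $p=\infty$.

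Finally, consider the quasi-variational inequality

$$\text{Find } x_*\in\mathcal Q(x_*):\quad\langle g(x_*),y-x_*\rangle\ge0\quad\forall y\in\mathcal Q(x_*).$$

Here $g$ satisfies (2.1) on $E_M$, and $\mathcal Q(x)=s(x)+Q$ for a known $\alpha$-Lipschitz map $s$.

**Corollary 3** *For these problems with $\alpha\gamma\le\frac12$ and $\|x_*\|\le1$, the number of evaluations of $g$ obeys the bounds of Theorem 1.*

**Proof:**
The lower bounds are the case $s=0$. For the upper bounds we follow [16]. Let $T(x)$ solve the VI on $\mathcal Q(x)$. Test each of two such inequalities with the translated solution of the other. Adding them gives

$$\mu\|\Delta T\|^2\le\langle\Delta g(T),\Delta s\rangle\le L\alpha\|\Delta T\|\,\|\Delta x\| .$$

So $T$ is a $\frac12$-contraction with fixed point $x_*$.

If $\|u-x_*\|\le r$, then $\|T(u)-u\|\le\frac32r$. Three halvings by Theorem 2 give a point within $\frac14r$ of $T(u)$, and hence within $\frac34r$ of $x_*$. Repeating this step proves the claim. $\Box$

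## References

[1] A. d'Aspremont, C. Guzmán, M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM Journal on Optimization*, **28**, 2384–2405 (2018).

[2] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, **115**, 463–482 (1994).

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120 (2020).

[4] M. Cohen, A. Sidford, K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. arXiv:2011.06572.

[5] C. Criscitiello, N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. arXiv:2111.13263.

[6] J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications to regression problems. arXiv:2101.11041.

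[7] R.-A. Dragomir, A. Taylor, A. d'Aspremont, J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, **194**, 41–83 (2022).

[8] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.

[9] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31**, 1–14 (2015).

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.

[11] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, **15**, 229–251 (2004).

[12] A. Nemirovski, Yu. Nesterov. Optimal methods of smooth convex minimization. *USSR Computational Mathematics and Mathematical Physics*, **25**(2), 21–30 (1985).

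[13] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, **103**, 127–152 (2005).

[15] Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. *Mathematical Programming*, **109**, 319–344 (2007).

[16] Yu. Nesterov, L. Scrimali. Solving strongly monotone variational and quasi-variational inequalities. CORE Discussion Paper 2006/107.

[17] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, **20**, 326–350 (1975).

[18] G. Pisier. *Martingales in Banach Spaces*, Chapter 10. Cambridge University Press, 2016.

[19] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *Advances in Neural Information Processing Systems*, **24** (2011).

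[20] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, **29** (2016).
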